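\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\At}{\tilde{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Bounding the Error and Regret of Blended Metrics with One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error and Regret of Blended Metrics}
\institute{}
\maketitle

\begin{abstract}
An A/B test can be decided on a weighted average of a noisy north star metric
and its more sensitive proxies. Chou (2026) gave closed-form weights for this
average and showed that, with $n$ units per arm, they lie within $O(n^{-2})$ of
the return-maximizing weights and have regret $O(n^{-4})$. I give a simpler
proof. One application of $e^u \ge 1+u$ produces a quadratic inequality, whose
positive root bounds the error and whose maximum bounds the regret. The proof
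takes no derivatives, and it needs neither an interior optimum nor a minimum
sample size. The same inequality covers binding nonnegativity constraints and
gives a computable guarantee for a finite experiment.

\keywords{A/B testing \and proxy metrics \and regret bounds}
\end{abstract}

\section{Introduction}

The outcome that an online experiment is meant to improve, its \emph{north
star}, is often measured too noisily to settle a launch decision alone.
Chou~\cite{chou} proposes to test a weighted average of the north star and
several proxies, with weights that maximize the expected gain in the north star.
These weights are defined only implicitly. The main theorem of that paper
\cite[Proposition~1]{chou} replaces them by a penalized regression formula, with
error $O(n^{-2})$ and regret $O(n^{-4})$.

Chou's proof has three ingredients:
\begin{enumerate}
    \item a fixed-point equation for the optimal weights, which comes from the
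    first-order conditions at an interior optimum;
    \item a perturbation of the matrix inverse in that equation, which gives the
    error;
    \item a second-order Taylor expansion of the returns, which gives the regret.
\end{enumerate}
To check that argument in full, one must derive the fixed-point equation. One
must also bound the Hessian and the Taylor remainder uniformly in $n$, since the
objective changes with $n$.

In this paper, I prove the theorem without any of these ingredients. I compare
the returns at the two weight vectors directly, replacing the exponential in the
Gaussian density by its tangent line. This gives
\[
    0 \;\le\; \text{relative regret} \;\le\; C n^{-2} d - c\,d^2 ,
\]
where $d$ measures the distance between the two vectors. Both rates can be read
off this line. Sections~\ref{sec:framework} and~\ref{sec:proof} contain the whole
proof, and the remaining sections are complements to it.

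\section{Related Literature}

The model, the closed-form weights and the two rates are due to
Chou~\cite{chou}, whose proof is the only earlier one I know. That paper builds
on the study of returns to experimentation in \cite{fat,gaussian,sudijono}.
Tripuraneni et al.~\cite{tripuraneni} had earlier chosen proxy weights that
depend on the sample size by maximizing a Sharpe ratio.

I borrow three devices. The first is to rescale the weights so that their
covariance with the north star is fixed. This is standard for Sharpe ratios, and
Chou's appendix uses it to compare the exact objective with a quadratic one, in
order to show that a sample-size check is conservative. The second is to bound an
objective by a simpler function that touches it at one point, as in MM
algorithms~\cite{hunter}. The third is to locate an optimizer by playing
quadratic growth against a small linear term, as in perturbation
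analysis~\cite{bonnans}. What I add is the observation that here the tangent
bound is exactly a quadratic form, whose cross term is $O(n^{-2})$. No result
from these works is assumed below.

\section{Methodology}

\subsection{Framework and Notation}
\label{sec:framework}

I work in the model of \cite{chou}. The true effects on $m$ proxies and the north
star form a vector $X=(P,Y)\sim\mathcal N(0,\Sigma_X)$ in $\mathbb R^{m+1}$. An
experiment with $n$ units per arm reports $\Xhat$, where
$\Xhat\mid X\sim\mathcal N(X,2\Omega/n)$. The positive-definite matrices
$\Sigma_X,\Omega$ and a critical value $z$ are fixed. Write
\[
    \Gamma:=\Cov(X,Y),\quad
    S:=\Sigma_X+\frac{2\Omega}{n},\quad
    B:=z^2\,\frac{2\Omega}{n},\quad
    t(A):=\frac{A^\top BA}{A^\top SA}.
\]

Weights $A\neq0$ launch the treatment when $A^\top\Xhat$ exceeds $z$ standard
errors, and so they earn
\[
    R(A):=\E\Big[Y\,\one\Big\{A^\top\Xhat>z\sqrt{A^\top(2\Omega/n)A}\Big\}\Big].
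\]
Clearly $|R(A)|\le\E|Y|$, and $R$ is unchanged by positive rescaling of $A$. To
evaluate it, put $U:=A^\top\Xhat/\sqrt{A^\top SA}$. This is standard normal, and
joint normality gives $\E[Y\mid U]=U\,\Gamma^\top A/\sqrt{A^\top SA}$. The launch
event is $\{U>u\}$ for a number $u$ with $u^2=t(A)$, and
$\E[U\one\{U>u\}]=e^{-u^2/2}/\sqrt{2\pi}$. This recovers Chou's formula for the
returns:
\begin{equation}
    R(A)=\frac{\Gamma^\top A}{\sqrt{2\pi\,(A^\top SA)\,e^{t(A)}}}.
    \label{eq:returns}
\end{equation}

\subsection{Approximating the Optimal Blending Weights}
\label{sec:proof}

Let $A^*$ be any maximizer of $R$ on the simplex
$\mathcal A:=\{A\ge0:\one^\top A=1\}$. Chou's closed-form weights are the point
$\At\in\mathcal A$ that is a positive multiple of
\begin{equation}
    \big(\Sigma_X+(1+z^2)\,2\Omega/n\big)^{-1}\Gamma=(S+B)^{-1}\Gamma .
    \label{eq:closed-form}
\end{equation}
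As in \cite{chou}, this definition presupposes that there is such a point.
Section~\ref{sec:finite} removes that presupposition.

\begin{proposition}
\label{prop:main}
With implied constants that depend only on $\Sigma_X$, $\Omega$ and $z$:
\begin{enumerate}
    \item $\|A^*-\At\|=O(n^{-2})$.
    \item $0\le R(A^*)-R(\At)=O(n^{-4})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both quantities are bounded, so it suffices to treat large $n$. By
\eqref{eq:closed-form}, $\Gamma^\top\At>0$. Hence $R(A^*)\ge R(\At)>0$, and
$\Gamma^\top A^*>0$ too. Some positive multiple $x$ of $A^*$ therefore has the
form
\[
    x=\At+D,\qquad \Gamma^\top D=0 .
\]
Put $r:=R(\At)/R(A^*)\in(0,1]$, $v:=\At^\top S\At$, $\tau:=t(\At)$ and
$K:=(1-\tau)S+B$. Then $\At^\top K\At=v$. Since $(S+B)\At$ is a multiple of
$\Gamma$,
\begin{equation}
    D^\top K\At=(1-\tau)\,D^\top(S+B)\At+\tau D^\top B\At=\tau D^\top B\At .
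    \label{eq:cross}
\end{equation}
Now \eqref{eq:returns} and $e^u\ge1+u$ give
\begin{equation}
    v\,r^2=(x^\top Sx)\,e^{t(x)-\tau}\;\ge\;x^\top Kx
    =v+2\tau D^\top B\At+D^\top KD .
    \label{eq:key}
\end{equation}
Both $B$ and $\tau$ are $O(n^{-1})$, so $S$ and $K$ tend to the positive-definite
matrix $\Sigma_X$. As $\At\in\mathcal A$, the number $v$ stays between two
positive constants. Thus, for constants $C,c>0$, \eqref{eq:key} yields
\begin{equation}
    0\;\le\;1-r\;\le\;1-r^2\;\le\;Cn^{-2}\|D\|-c\|D\|^2 .
    \label{eq:parabola}
\end{equation}

The right side is nonnegative only if $\|D\|\le(C/c)\,n^{-2}$. Summing
coordinates shows that $x=(1+\one^\top D)A^*$, so $A^*-\At=D-(\one^\top D)A^*$.
Item~1 follows.

The right side is also at most $C^2n^{-4}/(4c)$, whatever $D$ is. The regret
equals $(1-r)R(A^*)\le(1-r)\,\E|Y|$, and item~2 follows. \qed
\end{proof}

Chou states these conclusions under two further hypotheses: that every
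coordinate of $A^*$ is positive, and that $n\ge\underline n(A^*)$, where
\[
    \underline n(A):=2(z^2-1)\,\frac{A^\top\Omega A}{A^\top\Sigma_XA}.
\]
Neither was used above, so Proposition~\ref{prop:main} contains
\cite[Proposition~1]{chou}. Optimality entered only through $R(A^*)\ge R(\At)$.

The proof also shows where the exponents come from. The closed form cancels the
first term in \eqref{eq:cross}. What survives is the product of $\tau$ and $B$,
each of order $1/n$. The error is at most of the order of this product, and the
regret is at most of the order of its square.

\subsection{Implications for Binding Constraints and Finite Samples}
\label{sec:finite}

The vector \eqref{eq:closed-form} can have negative entries. To cover this case,
define more generally
\begin{equation}
    \At\in\arg\max_{A\in\mathcal A}\frac{\Gamma^\top A}{\sqrt{A^\top(S+B)A}} .
    \label{eq:sharpe}
\end{equation}
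This is a Sharpe ratio problem of the kind solved in \cite{tripuraneni}. By the
Cauchy--Schwarz inequality, it returns Chou's weights whenever they exist. Let
$\lambda$ be the largest eigenvalue of $\Sigma_X^{-1}\Omega$.

\begin{proposition}
\label{prop:finite}
Proposition~\ref{prop:main} holds for the weights \eqref{eq:sharpe}. Moreover,
whenever $n\ge\underline n(\At)$,
\begin{equation}
    R(\At)\ge\sqrt{1-\eta\,\tau^3}\;R(A^*),
    \qquad \tau:=t(\At),\quad \eta:=\min\{1,\,2z^2\lambda/n\}.
    \label{eq:certificate}
\end{equation}
\end{proposition}

\begin{proof}
The condition $n\ge\underline n(\At)$ is equivalent to $\tau\le1$. It holds for
all large $n$, so assume it throughout. The last entry of $\Gamma$ is the
variance of $Y$, so $\Gamma^\top\At>0$, and $x,D,r,v,K$ can be defined as before.

For $0\le s\le1$, the vectors $\At+sD$ are nonnegative and have the same inner
product with $\Gamma$. By \eqref{eq:sharpe} and scale invariance,
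$(\At+sD)^\top(S+B)(\At+sD)$ is smallest at $s=0$. Hence $D^\top(S+B)\At\ge0$.
The last equalities in \eqref{eq:cross} and \eqref{eq:key} become ``$\ge$'', and
the rest of the proof of Proposition~\ref{prop:main} is unchanged.

If $z=0$, then $\At$ maximizes $R$ and \eqref{eq:certificate} is immediate.
Otherwise $\eta>0$, and I claim that $\eta K\succeq B$. For $\eta=1$, this
follows from $\tau\le1$. For $\eta<1$, we have
$B\preceq\eta\Sigma_X\preceq\eta S$, so $\tau\le\eta$ and
$\eta K\succeq(1-\eta)\eta S+\eta B\succeq B$. Completing the square in
\eqref{eq:key} now gives
\[
    v\,r^2\;\ge\;v+2\tau D^\top B\At+\eta^{-1}D^\top BD
    \;\ge\;v-\eta\tau^2\At^\top B\At\;=\;v\,(1-\eta\tau^3),
\]
which is \eqref{eq:certificate}. \qed
\end{proof}

\begin{remark}
One could instead scale \eqref{eq:closed-form} to sum to one without checking its
signs, call the result $\At$, and assume that $A^*$ is interior. Both rates hold
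for large $n$ under this reading too. Indeed,
$\At\to\Sigma_X^{-1}\Gamma=(0,\dots,0,1)^\top$, so $\At$ is bounded and
$\Gamma^\top\At>0$. The proof of Proposition~\ref{prop:main} then needs only
$R(A^*)\ge R(\At)$. For large $n$, we have $t(x)\le1$ for all $x\ne0$, so
$e^u\ge1+u$ shows that
\[
    (x^\top Sx)\,e^{t(x)}=\max_{0\le s\le1}e^s\,x^\top\big((1-s)S+B\big)x .
\]
This is a maximum of convex functions, hence convex. Also $\Gamma^\top A^*>0$,
because the north star alone earns positive returns. By \eqref{eq:returns}, an
interior $A^*$ minimizes this convex function locally, and therefore globally, on
the hyperplane $\Gamma^\top x=\Gamma^\top A^*$. That hyperplane contains a
positive multiple of $\At$, so $R(A^*)\ge R(\At)$.
\end{remark}

\section{Numerical Illustration}

The factor in \eqref{eq:certificate} can be evaluated without finding $A^*$. Take
the baseline simulation parameters of \cite{chou} at the smallest sample size
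used there:
\[
    \Sigma_X=\begin{bmatrix}1&0.08\\0.08&0.01\end{bmatrix},\qquad
    \Omega=\begin{bmatrix}25&8\\8&16\end{bmatrix},\qquad
    z=1.645,\qquad n=1000 .
\]
Then $\At\approx(0.926,\,0.074)^\top$ and $\tau\approx0.134$. Since $\eta\le1$,
the closed-form weights earn at least $99.8\%$ of the optimal returns, although
they are still far from their limit $(0,1)^\top$.

\section{Conclusion}

Both of Chou's rates follow from one comparison of returns, in which a tangent
line turns the objective into a quadratic form. The comparison needs no
first-order conditions at the optimum, so it also applies when some weights
vanish, and it gives an explicit guarantee at a finite sample size. Normality
enters only through \eqref{eq:returns}. Whether a similar bound holds for
heavy-tailed treatment effects \cite{fat} is a question that I leave open.

\begin{thebibliography}{9}

\bibitem{fat}
Azevedo, E.M., Deng, A., Montiel Olea, J.L., Rao, J., Weyl, E.G.: A/B testing
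with fat tails. Journal of Political Economy \textbf{128}(12) (2020)

\bibitem{gaussian}
Azevedo, E.M., Mao, D., Montiel Olea, J.L., Velez, A.: The A/B testing problem
with Gaussian priors. Journal of Economic Theory \textbf{210}, 105646 (2023)

\bibitem{bonnans}
Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems.
Springer, New York (2000)

\bibitem{chou}
Chou, W.: Blending proxy metrics with a north star. arXiv:2606.21745 (2026).
Appendix at \texttt{github.com/winston-chou/blending}

\bibitem{hunter}
Hunter, D.R., Lange, K.: A tutorial on MM algorithms. The American Statistician
\textbf{58}(1), 30--37 (2004)

\bibitem{sudijono}
Sudijono, T., Ejdemyr, S., Lal, A., Tingley, M.: Optimizing returns from
experimentation programs. In: Proceedings of the 26th ACM Conference on Economics
and Computation (2025). arXiv:2412.05508

\bibitem{tripuraneni}
Tripuraneni, N., Richardson, L., D'Amour, A., Soriano, J., Yadlowsky, S.:
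Choosing a proxy metric from past experiments. arXiv:2309.07893 (2023)

\end{thebibliography}

\end{document}
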